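# Trading depth for prompt length in in-context simple linear regression using transformer with masked linear self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Hagiwara showed that a transformer with masked linear self-attention obtains the least squares estimate of a simple regression task by using layer normalization for division. In this paper, we ask how much more the normalization can do. We keep the architecture and the Gaussian prompts with $N$ samples, and allow any width, any real weights and a fixed failure probability.

We show that $T$ steps of gradient descent are reproduced to any accuracy by $(\log_2T)/N+O(\log\log T)$ layers. This order is optimal for almost every learning rate schedule when $T\ge(N+2)^2$. For the square-root lasso with penalty below one, large $N$ and small failure probability, the least depth for accuracy $2^{-2^\lambda}$ lies between $\lambda/(N+O(\log N))-O(1)$ and $\lambda/N+O(\log\lambda)$. If the normalization only divides, at least $\lambda/\log_2(3N+4)-O(1)$ layers are needed.

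**keywords** in-context learning, linear self-attention, layer normalization, depth lower bound, gradient descent, square-root lasso

## 1 Introduction

A transformer can solve a regression task from the samples in its prompt, and a basic question is how much of a solver fits into a given number of layers.

[4] constructed a linear self-attention layer that performs one step of gradient descent. [5, 6] implemented Newton's iteration, in which a bounded number of layers doubles the number of correct digits. [7] proved depth lower bounds for linear and ReLU attention without normalization. As for layer normalization, [3] used it for division, [8] used it to reduce the depth needed for Markov data, and [9] related it to the power method. Following [3], Hagiwara [1, 2] obtained the closed form least squares estimate of a simple regression task with two layers. [1] compared this solution with gradient descent and left the effect of model size open.

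In the construction of [1], all rows are divided by essentially the same number. However, a layer computes a separate square root in every row. In this paper, we show that each of these roots can double the number of steps or digits, and that little more is possible. Logarithms below are to base 2, and $\lambda=\log\log(1/\varepsilon)$.

| Target | Sufficient depth | Necessary depth | Necessary depth with division only |
|---|---|---|---|
| $T$ gradient steps, every accuracy | $\frac{\log T}{N}+O(\log\log T)$ | $\frac{\log T}{N+1+\log(3N+4)}$ | $\frac{\log T}{\log(3N+4)}$ |
| Square-root lasso, accuracy $\varepsilon$ | $\frac{\lambda}{N}+O(\log\lambda)$ | $\frac{\lambda}{N+1+\log(3N+4)}-O(1)$ | $\frac{\lambda}{\log(3N+4)}-O(1)$ |

These bounds concern Gaussian prompts, unrestricted width and weights, and a fixed failure probability. The first row assumes nonzero learning rates. The second assumes a penalty below one, large $N$ and a small enough failure probability.

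The first two columns agree up to a factor $1+o(1)$ when $N\to\infty$ and $\log T$, respectively $\lambda$, grows faster than $N\log N$. We also prove that the term $\log\log T$ is necessary for almost every schedule when $T\ge(N+2)^2$. Thus, for $\log T\le N\le\sqrt T-2$, the optimal number of steps is doubly exponential in the depth.

Several classical ideas are used. [10] computed powers by parallel divisions and bounded the depth of rational computations by their degree. [11] proved a $\log\log(1/\varepsilon)$ lower bound for approximating square roots in a model without root operations. Extracting monomials by shrinking the input of a smooth function is standard for neural networks [13], and Wronskians of square roots appear in [14]. Our bound for the square-root lasso combines the length-area method [16] with Hilbert's observation that square roots of sums of squares lead only to real conjugates [15].

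Section 2 fixes the setting. Section 3 gives the construction and Section 4 gives the lower bounds. Section 5 lists the remaining questions.

## 2 Problem setting

### 2.1 Notations

For a matrix $\mathbf A$, $\mathbf A[n,:]$ is its $n$-th row. The vector of ones is $\mathbf 1$. We write $\log$ for $\log_2$ and $\ln$ for the natural logarithm. The constants $c$ and $N_0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the parameters $s,\gamma,\delta$ introduced below.

### 2.2 Prompts

Let $N\ge2$. The prompt $\mathbf P$ has rows $[1,x_n,y_n]$ for $n\le N$ and last row $[1,u,0]$. As in the experiment of [1],
$$y_n=\theta_0+\theta_1x_n+e_n,$$
where $x_n,u,\theta_0,\theta_1$ are standard normal, $e_n$ is normal with mean $0$ and variance $s^2>0$, and all are independent.

Let $\bar x,\bar y$ be the sample means. Let $V$ and $U$ be the sample variances of $x$ and $y$, and $C$ their sample covariance, all with divisor $N$. As $N\to\infty$, in probability,
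$$\bar x\to0,\qquad V\to1,\qquad C\to\theta_1,\qquad U\to\theta_1^2+s^2.\tag{1}$$

### 2.3 Target outputs

Both targets have the form $\bar y+\hat\theta\,(u-\bar x)$.

The first is the gradient descent of [1, Appendix B], with a schedule $\eta=(\eta_1,\dots,\eta_T)$ that absorbs the factor $N$. Starting from $0$, the $j$-th step replaces $\theta$ by $\theta+\eta_j(C-\theta V)$. The prediction is
$$f_\eta=\bar y+C\,q_\eta(V)(u-\bar x),\qquad q_\eta(V)=\frac{1-\prod_{j=1}^T(1-\eta_jV)}{V}.\tag{2}$$
The polynomial $q_\eta$ has degree $T-1$ if no $\eta_j$ is zero.

The second is the square-root lasso [12] with penalty $0<\gamma<1$, which minimizes
$$\Big(\frac1N\sum_{n=1}^N(y_n-a-\theta x_n)^2\Big)^{1/2}+\gamma|\theta|.$$
We denote its prediction by $f_\gamma$. By Appendix A, for $N\ge3$, almost surely $\hat\theta=0$ if $C^2\le\gamma^2U$, and otherwise
$$\hat\theta=\frac{C-\operatorname{sgn}(C)\,\gamma\sqrt Z}{V},\qquad Z=\frac{VU-C^2}{V-\gamma^2}.\tag{3}$$
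By (1), the probability that $\hat\theta\neq0$ tends to
$$p_\gamma=\Pr\big(|\theta_1|>\gamma s/\sqrt{1-\gamma^2}\big).$$
For example, $p_\gamma>0.9$ when $\gamma=1/2$ and $s=0.2$, the noise level of [1].

### 2.4 Transformer structure

We use the model $\mathrm{TF}(D,L,K)$ of [1], with width $D$, depth $L$ and $K$ heads. An affine map applied to each row of $\mathbf P$ gives an $(N+1)\times D$ matrix $\mathbf Q_1$. With the mask $\mathbf M=\operatorname{diag}(1,\dots,1,0)$, the $l$-th layer computes
$$\mathbf H_l=\sum_{k=1}^K\mathbf Q_l\mathbf W_{l,k,3}\mathbf W_{l,k,1}(\mathbf M\mathbf Q_l)^\top(\mathbf M\mathbf Q_l)\mathbf W_{l,k,2},$$
$$\mathbf Q_{l+1}[n,d]=\mathbf Q_l[n,d]+\frac{\mathbf H_l[n,d]-\mu_{l,n}}{\sigma_{l,n}}.\tag{4}$$
Here $\mu_{l,n}$ and $\sigma_{l,n}$ are the mean and standard deviation of $\mathbf H_l[n,:]$. The fraction is $0$ if $\sigma_{l,n}=0$. The output $g(\mathbf P)$ is an affine function of all entries of $\mathbf Q_{L+1}$.

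Fix a failure probability $0<\delta<1$. For a target $f$, let $L(f,\varepsilon)$ be the least depth at which some choice of $D$, $K$ and weights gives
$$\Pr(|g-f|>\varepsilon)\le\delta.$$
Let $L(f)=\sup_{\varepsilon>0}L(f,\varepsilon)$. This is the depth at which accuracy can be improved indefinitely without adding layers, as it is in [1].

For comparison, the *division model* replaces $\sigma_{l,n}$ in (4) by an affine function of $\mathbf H_l[n,:]$ that is almost surely nonzero. This reflects the use of normalization in [1], where $\sigma_{l,n}$ is asymptotically $\mathbf H_l[n,1]/\sqrt2$.

## 3 A construction of transformer

This section proves the following.

**Theorem 1.** There are constants $c$ and $N_0$ such that:

(a) For every $N\ge2$, $T\ge4$ and schedule $\eta\in\mathbb R^T$,
$$L(f_\eta)\le\frac{\log T}{N}+c\log\log T.$$
One may take $D,K\le cT$ for every accuracy.

(b) For $N\ge N_0$, $0<\varepsilon\le1/16$ and $\lambda=\log\log(1/\varepsilon)$,
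$$L(f_\gamma,\varepsilon)\le\frac\lambda N+c\log\lambda.$$
One may take $D,K\le c\log(1/\varepsilon)$.

### 3.1 Operations of one layer

The embedding copies the three columns of $\mathbf P$ and sets the other columns to zero. A *register* is a linear combination of the current columns with constant coefficients. It is *global* if all its entries are equal.

For registers $a,b,b'$, put $\langle b,b'\rangle=\sum_{n\le N}b[n]b'[n]$. A *form* is a linear combination of vectors $a\langle b,b'\rangle$. The following are forms:

- any register $a=a\langle\mathbf 1,\mathbf 1\rangle/N$;
- the global vector $\mathbf 1\langle b,b'\rangle$;
- the product $a\langle\mathbf 1,z\rangle/N$ of a register $a$ and a global register $z$.

**Lemma 1.** Let $a=(a_1,\dots,a_i)$ and $b=(b_1,\dots,b_j)$ be tuples of forms, and let $R>0$. Using $2(i+j)$ unused columns, one layer keeps the existing registers and creates the registers with entries
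$$\frac{a_k[n]}{\sqrt{\|b[n]\|^2+\|a[n]\|^2/R^2}},\qquad k=1,\dots,i.\tag{5}$$

*Proof.* Let $\mathbf e$ be a unit vector. The head with $\mathbf W_3=\alpha\mathbf e^\top$, $\mathbf W_1=\mathbf e\beta^\top$ and $\mathbf W_2=\beta'v^\top$ outputs $(\mathbf Q\alpha)\langle\mathbf Q\beta,\mathbf Q\beta'\rangle v^\top$. With one head per term, we can therefore put $\pm a_k/R$ and $\pm b_k$ into unused columns of $\mathbf H$ and zero elsewhere.

Every row has mean zero, so the other columns do not change. After normalization, the column of $a_k/R$ holds (5) multiplied by $\sqrt{D/2}/R$. ∎

The large $R$ is the device of [1, 3]. As $R\to\infty$, (5) tends to
$$\nu(a_k;b)[n]:=a_k[n]/\|b[n]\|.$$
We describe the construction in terms of $\nu$. Expression (5) is jointly continuous in $(a[n],b[n],1/R)$ wherever $b[n]\ne0$. By induction over the layers, each actual entry converges to the described one, provided that no denominator on which it depends is zero.

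In particular, $\nu(a;\mathbf 1)$ stores a form and $\nu(a;a)$ is its sign. Two layers thus give the centered inputs and the global registers $\bar x,\bar y,V,C,U$.

### 3.2 Labels for the rows

The prompt has no positional encoding, so we first distinguish the rows. The registers built here will affect the last row only through $\langle\cdot,\cdot\rangle$. Their last entries are therefore irrelevant because of the mask.

**Lemma 2.** Let $1\le M\le N$. With $O(1+\log M)$ layers and $O(M^2)$ columns and heads, we can create registers $d_1,\dots,d_M$ and $w_1,\dots,w_M$ with the following property. With probability at least $1-\delta/4$, on the rows $n\le N$, the $d_j$ are indicators of disjoint nonempty sets and $w_j=d_j/\langle\mathbf 1,d_j\rangle$.

*Proof.* We first implement binary search on a register $z$. Suppose that registers $I_j$ indicate the interval of a partition in which $z[n]$ lies. Let $\tau_j$ be a point of the $j$-th interval that differs from all $z[n]$, $n\le N$.

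Put $b=z-\sum_j\tau_jI_j$. One layer gives the sign $\chi=\nu(b;b)$. The next gives all $\nu(I_j;2\cdot\mathbf 1+\chi)=I_j/(2+\chi)$. The indicator of the right part of the $j$-th interval is
$$\tfrac32\big(I_j-I_j/(2+\chi)\big),$$
and that of the left part follows by subtraction. Hence $2\log J$ layers locate $z$ among $J$ intervals when $J$ is a power of two.

Take such a $J$ with $2M^2/\delta\le J<4M^2/\delta$. Locate $x_n$ among $J$ intervals of equal probability. Except with probability $M^2/(2J)\le\delta/4$, the first $M$ samples lie in different intervals, so at least $M$ intervals are occupied.

The form $m=\sum_jI_j\langle\mathbf 1,I_j\rangle$ counts the samples in the interval of each row. Hence $o_j=\langle\mathbf 1,\nu(I_j;m)\rangle$ is $1$ for an occupied interval and $0$ for an empty one. The form $\sum_jI_j(o_1+\dots+o_j)$ gives the rank of a row's interval among the occupied intervals.

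Store this form and apply binary search with thresholds $3/2,5/2,\dots,J-1/2$. Let $d_j$ be the indicator of rank $j$, and let $w_j=\nu(d_j;m)$. ∎

### 3.3 Polynomials from square roots

The next lemma shows that $r$ square roots, none nested in another, yield all polynomials of degree below $2^r$.

**Lemma 3.** For every $r$ there are real numbers $\beta_1,\dots,\beta_r$ with the following property. For $A\subseteq\{1,\dots,r\}$, put
$$\varphi_A(t)=\prod_{i\in A}\big(1+(t+\beta_i)^2\big)^{-1/2}.$$
For every real polynomial $q$ of degree below $2^r$, there are real coefficients $a_A(\zeta)$ such that, uniformly for bounded $z$,
$$\sum_Aa_A(\zeta)\,\varphi_A(\zeta z)\to q(z)\qquad(\zeta\to0).\tag{6}$$

*Proof.* First take $\beta_i=i$. Analytic continuation around the point $-i+\sqrt{-1}$ changes the sign of the $i$-th factor only. A linear relation among the $\varphi_A$ therefore splits into one over the sets containing $i$ and one over the other sets. Doing this for every $i$ shows that the $2^r$ functions are linearly independent.

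They are real analytic, so their Wronskian is nonzero at some real $t_0$. Now take $\beta_i=t_0+i$. The Taylor coefficients at $0$ of orders $0,\dots,2^r-1$ then form an invertible matrix. For every $k<2^r$, some real linear combination $\psi_k$ of the $\varphi_A$ thus satisfies
$$\psi_k(t)=t^k+O(t^{2^r})\qquad(t\to0),$$
with a constant depending on $r$. Hence $\zeta^{-k}\psi_k(\zeta z)\to z^k$, and (6) follows by linearity. ∎

Let $z$ be a global register and let $q$ have degree below $T$. Put $r=\lceil\log T\rceil$ and $M=\min(N,r)$. We compute the left side of (6) as follows.

1. Create the labels of Lemma 2.
2. For $k=0,\dots,\lceil r/M\rceil-1$, use one layer to create
$$b_k=\nu\Big(\mathbf 1;\ \mathbf 1,\ \zeta z+\sum_{j=1}^M\beta_{kM+j}\,d_j\Big),$$
where $\beta_i=0$ for $i>r$. On the rows labeled $j$, this equals $\varphi_{\{kM+j\}}(\zeta z)$ whenever $kM+j\le r$.
3. In one layer, store the forms $\mathbf 1\langle w_j,b_k\rangle$. All $r$ values $\varphi_{\{i\}}(\zeta z)$ are now global.
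4. Create all $2^r$ products $\varphi_A(\zeta z)$. Each layer doubles the available size of $A$, so $\lceil\log r\rceil$ layers suffice.

The left side of (6) is now a global register. The number of layers used is
$$\lceil r/M\rceil+O(\log r)\le\frac{\log T}N+O(\log\log T).\tag{7}$$
The numbers of columns and heads are $O(2^r+r^2)=O(T)$. None of these numbers depends on $\zeta$ or $R$.

### 3.4 Model output

For Theorem 1(a), take $z=V$ and $q=q_\eta$. A bounded number of further layers multiplies the result by $C$ and by the centered input, and adds $\bar y$. The output map reads the last entry of this register.

On the event of Lemma 2, the output tends almost surely to (2) as $R\to\infty$ and then $\zeta\to0$. For any $\varepsilon$, a small $\zeta$ and then a large $R$ therefore give failure probability at most $\delta$.

For Theorem 1(b), put $Z_0=s^2/(1-\gamma^2)$. By (1), for $N\ge N_0$ and with probability at least $1-\delta/4$,
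$$V>\gamma^2,\qquad |Z-Z_0|\le Z_0/2,\qquad |u-\bar x|/V\le c.$$
On this event, a bounded number of layers gives $Z$, $\operatorname{sgn}(C)$ and the indicator of $C^2>\gamma^2U$.

Let $q$ be the Taylor polynomial of the square root at $Z_0$ of degree $T-1$. On the same event,
$$|q(Z)-\sqrt Z|\le\sqrt{Z_0}\,2^{1-T}.$$
With $T=\lceil\log(1/\varepsilon)\rceil+O(1)$, replacing $\sqrt Z$ by $q(Z)$ in (3) changes the prediction by at most $\varepsilon/2$.

We apply Section 3.3 with $z=Z$ and finish the prediction in a bounded number of layers. Choose $\zeta$ and $R$ so that they add an error of at most $\varepsilon/2$, outside a further event of probability $\delta/2$. Since $\log T=\lambda+O(1)$, (7) completes the proof of Theorem 1. ∎

### 3.5 Discussion

- The square roots are essential. By partial fractions, the $2^r$ subset products of $r$ distinct reciprocals $1/(t+\beta_i)$ span only $r+1$ dimensions. The products in Lemma 3 span $2^r$.
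- When $N\ge\log T$, Step 2 is a single layer. The rest of the depth is spent on labeling and multiplying.
- As in [1], high accuracy is paid for with large weights. Here they involve $\zeta^{-(T-1)}$. Theorem 1 concerns exact real arithmetic and makes no claim about floating point computation or training.

## 4 Lower bounds

Put $\Gamma=2^{N+1}(3N+4)$. This section proves the following.

**Theorem 2.**

(a) If no $\eta_j$ is zero, then $L(f_\eta)\ge\log T/\log\Gamma$.

(b) If $\delta<p_\gamma$, there are constants $c$ and $N_0$ such that, for $N\ge N_0$, $0<\varepsilon\le1/16$ and $\lambda=\log\log(1/\varepsilon)$,
$$L(f_\gamma,\varepsilon)\ge\frac{\lambda}{\log\Gamma}-c.$$

(c) If $T\ge(N+2)^2$, then $L(f_\eta)\ge\log_3\log T-3$ for Lebesgue almost every $\eta\in\mathbb R^T$.

For the division model, (a) and (b) hold with $\Gamma=3N+4$.

### 4.1 Output on a line of prompts

Call a transformer *stabilized* if every $\sigma_{l,n}^2$ is increased by a constant $\kappa_l>0$. Its output is then real analytic. By Appendix B, every transformer is approximated in probability by stabilized ones of the same depth.

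We use two standard facts [17]. A finite extension $\mathcal K$ of $\mathbb C(t)$ is the field of meromorphic functions on a compact Riemann surface $X$. A nonconstant $h\in\mathcal K$ takes every value $\deg h=[\mathcal K:\mathbb C(h)]$ times, counted with multiplicity. Constants are given degree $0$.

**Lemma 4.** Let the prompt be a real affine function of $t$, and let $g(t)$ be the output of a stabilized transformer of depth $L$. Let $\mathcal K$ be generated over $\mathbb C(t)$ by all $\sigma_{l,n}(t)$, and let $X$ be its surface. Then:

(i) $[\mathcal K:\mathbb C(t)]\le\Gamma^L$ and $\deg g\le\Gamma^L$.

(ii) With finitely many exceptions, $g$ is real at every point of $X$ above a real $t$.

The same holds for the division model with $\Gamma=3N+4$, provided that no denominator vanishes identically on the line.

*Proof.* Each $\sigma_{l,n}$ is a square root of an element generated earlier. Hence $[\mathcal K:\mathbb C(t)]\le2^{(N+1)L}$. In the division model, $\mathcal K=\mathbb C(t)$.

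We construct effective divisors $E_l$ that bound the poles of all entries of $\mathbf Q_l$. Let $E_1$ be the pole divisor of $t$, whose degree is $[\mathcal K:\mathbb C(t)]$.

The entries of $\mathbf H_l$ are cubic in those of $\mathbf Q_l$, so their poles are bounded by $3E_l$. The poles of $\sigma_{l,n}^2$ are bounded by $6E_l$, and those of $\sigma_{l,n}$ by $3E_l$. Thus
$$G_{l,n}=\operatorname{div}(\sigma_{l,n})+3E_l$$
is effective and has degree $3\deg E_l$. It bounds the poles of the fraction in (4) for all $d$ at once. We may therefore take
$$E_{l+1}=E_l+\sum_{n=1}^{N+1}G_{l,n},\qquad \deg E_{l+1}=(3N+4)\deg E_l.$$
The poles of $g$ are bounded by $E_{L+1}$, which proves (i).

For (ii), take a point above a real $t$ at which all the functions involved are finite. If $\mathbf Q_l$ is real there, then $\mathbf H_l$ is real and $\sigma_{l,n}^2\ge\kappa_l>0$. Both possible values of $\sigma_{l,n}$ are real, so $\mathbf Q_{l+1}$ is real. In the division model, $g$ is a real rational function. ∎

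We use the following lines. Write $x_n=\bar x+tv_n$ with $t=\sqrt V$, and keep
$$\omega=(\bar x,\ v_1,\dots,v_N,\ y_1,\dots,y_N,\ u)$$
fixed. Along this line, $U$ is constant, $V=t^2$ and $C=\rho t$ for a constant $\rho$. The prompt has a density, so the conditional law of $t$ has a density for almost every $\omega$. In the division model, the lines excluded in Lemma 4 have probability zero.

### 4.2 Bound for gradient descent

We prove Theorem 2(a). Let $L=L(f_\eta)$. There are stabilized transformers $g_j$ of depth at most $L$ such that
$$\Pr(|g_j-f_\eta|\le1/j)\ge(1-\delta)/2.$$
Apply the reverse Fatou lemma to the conditional probabilities given $\omega$. We obtain a line with $\rho(u-\bar x)\ne0$, and a subsequence along which the sets
$$A_j=\{t:|g_j(t)-f_\eta(t)|\le1/j\}$$
have conditional probability bounded away from zero. By (2), $f_\eta(t)$ is a polynomial of degree $2T-1$ on this line.

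By Lemma 4(i), the irreducible relation $F_j(t,g_j(t))=0$ has degree at most $\Gamma^L$ in each variable. Scale its coefficient vector to unit length and pass to a further subsequence with $F_j\to F\ne0$.

The set of $t$ lying in infinitely many of the remaining $A_j$ has positive conditional probability, so it is infinite. At each such $t$ we have $F(t,f_\eta(t))=0$. Hence $w-f_\eta(t)$ divides $F(t,w)$, and
$$T\le2T-1\le\Gamma^L.$$
The argument for the division model is the same, without stabilization. ∎

### 4.3 Bound for the square-root lasso

On the part of a line where $\hat\theta\ne0$, (3) shows that $f_\gamma$ equals
$$f(t)=\bar y+\frac{\rho(u-\bar x)}t+\frac{b}{t\sqrt{t^2-\gamma^2}},\qquad b=-\operatorname{sgn}(\rho)\,\gamma(u-\bar x)\sqrt{U-\rho^2}.\tag{8}$$
When continued to $0<t<\gamma$, this function becomes non-real, while the transformer output stays real. The next lemma turns this into an error bound near $t=1$, where the data lie.

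**Lemma 5.** Let $g$ be as in Lemma 4, let $0<\varepsilon<|b|$, and let $I=\{t>\gamma:|t-1|\le\gamma/4\}$. The set $A=\{t\in I:|g(t)-f(t)|\le\varepsilon\}$ has Lebesgue measure
$$|A|\le\frac{12\pi^2\,\Gamma^L}{\ln(|b|/\varepsilon)}.$$

*Proof.* Regard $h=g-f$ as a function on the surface $X'$ of $\mathcal K(\sqrt{t^2-\gamma^2})$. This surface covers $X$ with at most two sheets, and the conic $w^2=t^2-\gamma^2$ with at most $\Gamma^L$ sheets. On the conic, $f$ has at most four poles, all simple: two above $t=0$ and one at each of $t=\pm\gamma$. Hence
$$\deg h\le2\Gamma^L+4\Gamma^L=6\Gamma^L.$$

For $t\in I$, let $S_t$ be the semicircle in the upper half plane that starts at $t$ and has center $1/2+\gamma/4$. Its radius is at most $1/2$. It ends at $t'=1+\gamma/2-t$, which lies in $[\gamma/4,3\gamma/4]$.

For all but finitely many $t$, we can continue $h$ along $S_t$, and the continued $g$ is real at $t'$ by Lemma 4(ii). The last term of (8) is purely imaginary there, with modulus at least $|b|$. Thus $|h|\ge|b|$ at the end of $S_t$.

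Put $\Lambda=\ln(|b|/\varepsilon)$. For $\xi\in\mathbb C$, let $\Psi(\xi)$ be the sum of $|h'/h|^2$ over the points of $X'$ above $\xi$ at which $\varepsilon<|h|<|b|$. Here the derivative is taken in $\xi$, and the finitely many branch points are ignored.

For almost every $t\in A$, the function $\ln|h|$ crosses the interval $(\ln\varepsilon,\ln|b|)$ along $S_t$. Since $S_t$ has length at most $\pi$, the Cauchy–Schwarz inequality gives
$$\Lambda^2\le\pi\int_{S_t}\Psi\,|d\xi|.$$
The semicircles are concentric. Integrating over $t\in A$, and then changing the variable to $w=h$, gives
$$|A|\Lambda^2\le\pi\iint_{\mathbb C}\Psi=\pi\deg h\iint_{\varepsilon<|w|<|b|}\frac{1}{|w|^2}=2\pi^2\Lambda\deg h,$$
where the double integrals are with respect to area. ∎

We now prove Theorem 2(b). Put $\theta_0'=\theta_0+\theta_1\bar x$ and $\theta_1'=\theta_1t$, so that $y_n=\theta_0'+\theta_1'v_n+e_n$. Let $\mathcal E$ be the event
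$$t\in I,\qquad \hat\theta\ne0,\qquad |b|\ge b_0,\qquad |\theta_0'|,|\theta_1'|\le B.$$
By (1), $t\to1$ and $|b|\to\gamma s|u|$ in probability. Hence there are constants $b_0,B,N_0>0$ with $\Pr(\mathcal E)\ge(p_\gamma+\delta)/2$ for $N\ge N_0$.

Suppose that a transformer of depth $L$ has accuracy $\varepsilon$ with failure probability at most $\delta$. A sufficiently close stabilized transformer $g$ satisfies
$$\Pr\big(\mathcal E\cap\{|g-f_\gamma|\le2\varepsilon\}\big)\ge(p_\gamma-\delta)/4.\tag{9}$$

To bound this probability from above, condition on $(\bar x,v,u,e)$. This tuple is independent of $(t,\theta_0,\theta_1)$. The variable $\sqrt N\,t$ has a chi distribution, whose density is bounded by an absolute constant. The change from $(\theta_0,\theta_1)$ to $(\theta_0',\theta_1')$ has Jacobian $t$, which is at least $3/4$ on $I$. So $(t,\theta_0',\theta_1')$ has conditional density $O(\sqrt N)$ for $t\in I$.

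Fixing $(\theta_0',\theta_1')$ also fixes the line and $b$. For $2\varepsilon<b_0$, Fubini's theorem and Lemma 5 therefore bound the left side of (9) by
$$O\!\left(\frac{\sqrt N\,\Gamma^L}{\ln(b_0/(2\varepsilon))}\right).$$
It follows that
$$\lambda\le L\log\Gamma+\tfrac12\log N+O(1).$$
This also holds when $2\varepsilon\ge b_0$, because $\lambda$ is then bounded. Since $\log N\le\log\Gamma$ in both models, Theorem 2(b) follows. ∎

### 4.4 Bound for long prompts

We prove Theorem 2(c) by counting parameters in a way that does not involve the width.

Let $\Phi_1=\mathbf P$, which has $D_1=3$ columns. Suppose that $\mathbf Q_l=\Phi_l\mathbf A_l$, where $\mathbf A_l$ is constant and $\Phi_l$ has $D_l$ columns. Let $\Xi_l$ have the $D_l^3$ columns $a\langle b,b'\rangle$, where $a,b,b'$ range over the columns of $\Phi_l$.

The row-centered $\mathbf H_l$ equals $\Xi_l\mathbf B_l$ for a constant matrix $\mathbf B_l$. Hence
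$$\sigma_{l,n}^2=\Xi_l[n,:]\,\mathbf S_l\,\Xi_l[n,:]^\top,\qquad \mathbf S_l=\mathbf B_l\mathbf B_l^\top/D.$$
With the convention $1/0=0$, put
$$\Phi_{l+1}=\big[\,\Phi_l,\ \operatorname{diag}_n(1/\sigma_{l,n})\,\Xi_l\,\big].$$
Then $\mathbf Q_{l+1}=\Phi_{l+1}\mathbf A_{l+1}$ for a constant $\mathbf A_{l+1}$, and $D_{l+1}=D_l+D_l^3$. Since $\sqrt2D_{l+1}\le(\sqrt2D_l)^3$, we have $D_{L+1}\le5^{3^L}$.

The output is thus determined by the positive semidefinite matrices $\mathbf S_1,\dots,\mathbf S_L$ and a linear functional of $\Phi_{L+1}$. It is a semialgebraic function of these parameters and the prompt. The number of parameters is at most
$$\sum_{l=1}^LD_l^6+(N+1)D_{L+1}\le(N+2)\,25^{3^L}.\tag{10}$$

Suppose that the right side of (10) is less than $T$. For prompts $\mathbf P_1,\dots,\mathbf P_T$, let $Y\subseteq\mathbb R^T$ be the closure of the set of output vectors of this family. Semialgebraic images and closures do not increase dimension [18, Section 2.8], so $Y$ is a null set.

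Draw the prompts independently. Almost surely their values of $V$ are distinct and their values of $C(u-\bar x)$ are nonzero. The coefficients of $q_\eta$ are, up to sign, the elementary symmetric functions of $\eta$. By the Vandermonde determinant, the polynomial map
$$\eta\mapsto\big(f_\eta(\mathbf P_1),\dots,f_\eta(\mathbf P_T)\big)\tag{11}$$
then has a Jacobian that is not identically zero. The preimage of $Y$ is therefore null.

The condition that (11) lies in $Y$ is jointly semialgebraic in $\eta$ and the prompts. By Fubini's theorem, for almost every $\eta$ this condition has probability zero.

On the other hand, suppose that $L(f_\eta)\le L$. For every $j$, some transformer of depth $L$, padded with zero layers if necessary, is within $1/j$ of $f_\eta$ at all $T$ prompts with probability at least $(1-\delta)^T$. With at least this probability, that happens for infinitely many $j$, and then (11) lies in $Y$.

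Hence, for almost every $\eta$, the depth $L=L(f_\eta)$ satisfies $T\le(N+2)25^{3^L}$. When $T\ge(N+2)^2$, this gives $3^L\ge(\log T)/10$, which proves Theorem 2(c). ∎

## 5 Conclusion and future work

We studied the architecture of [1] on Gaussian prompts, with unrestricted width and weights and a fixed failure probability. For $T\ge(N+2)^2$ and almost every schedule, Theorems 1 and 2 give
$$L(f_\eta)=\Theta\Big(\frac{\log T}N+\log\log T\Big).$$
For the square-root lasso with $0<\gamma<1$ and $\delta<p_\gamma$, they give
$$L(f_\gamma,\varepsilon)=(1+o(1))\,\frac{\log\log(1/\varepsilon)}N$$
when $N\to\infty$ and $\log\log(1/\varepsilon)/(N\log N)\to\infty$. In this regime, a layer multiplies the number of correct digits by $2^{N+o(N)}$ on average. With division alone, the corresponding factor is at most $3N+4$.

The following questions remain.

- We proved the necessity of the term $\log\log T$ for almost every schedule, but not for a specified one. Whether the square-root lasso needs the term $\log\lambda$ is also open.
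- The construction uses width proportional to the number of steps or digits, and very large weights. The gain that survives under bounds on these resources is unknown.
- We treated one covariate. The dependence of the optimal depth on the number of covariates remains to be determined.
- We do not know whether training leads a transformer to use different normalization scales in different rows in this way.

## Appendix A. Formula for the square-root lasso

For $N\ge3$, almost surely $VU>C^2$. The optimal intercept is $\bar y-\theta\bar x$. It remains to minimize the strictly convex function $\sqrt{S(\theta)}+\gamma|\theta|$, where $S(\theta)=U-2C\theta+V\theta^2>0$.

Zero is optimal exactly when $|C|\le\gamma\sqrt U$. Otherwise $V>C^2/U>\gamma^2$, and the minimizer has the sign of $C$ and satisfies
$$C-V\theta=\operatorname{sgn}(C)\,\gamma\sqrt{S(\theta)}.$$
Since $VS(\theta)=(C-V\theta)^2+VU-C^2$, squaring gives $(C-V\theta)^2=\gamma^2Z$. This is (3).

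## Appendix B. Stabilization

Fix the weights and the prompt. For a fixed input to the $l$-th layer, its stabilized output tends to (4) as $\kappa_l\to0$. This includes a row with zero variance, where the numerator is zero for every $\kappa_l$. Layers with positive $\kappa$ are continuous.

Letting $\kappa_1\to0$, then $\kappa_2\to0$, and so on therefore recovers the original output at every prompt. Each of these pointwise limits is also a limit in probability. Convergence in probability is metrizable, so the original transformer lies in the closure of the stabilized ones.
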